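# When Do Efficient Coalitions Form? Mergers and Splits in Cournot Games with a Common Capacity Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Producers who commit to an output before their capacity is known can pool risk in coalitions, at the cost of greater market power. Zhang, Johari and Rajagopal bounded the welfare loss by $O(N^{-2/3})$ when a regulator divides $N$ firms into groups of size $N^{2/3}$. We ask which coalitions the firms form by themselves. We consider a large market with a smooth concave price function and firms of comparable size. Capacities consist of independent noise and a common shock with a positive Lipschitz density. Two coalitions merge, or one splits in two, when this raises the participants' joint payoff, subject to a sufficiently small fixed cap $\theta$ on a coalition's share.

The outcome depends on the ratio $\gamma$ of demand elasticity to supply elasticity at the competitive output. If $\gamma<3$, stable structures exist, all their coalitions have $\Theta(N^{2/3})$ members, and their welfare loss is within a constant factor of that of the best partition. If $\gamma>3$, mergers continue until the cap prevents them, and the loss is $\Theta(\theta^2)$. For identical firms and $\gamma<3$ we compute the limiting best and worst factors exactly. For identical firms and deals among up to $r\ge3$ parties, an explicit intermediate range of $\gamma$ appears in which no structure is stable.

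**Index Terms:** Cournot games, uncertain capacity, coalition formation, mergers, price of anarchy.

## I. Introduction

In a Cournot game with uncertain capacity, each producer sells a quantity in advance and pays for whatever it later fails to deliver. Wind farms in a day-ahead electricity market are the standard example. Farms that bid together can cover one another's shortfalls, but they can also raise the price by withholding output.

Zhang, Johari and Rajagopal [1] quantified this tradeoff. They bounded the welfare loss of $K$ equal coalitions by $O(1/K^2)+O(K/N)$, which recommends coalitions of size $N^{2/3}$. In their analysis the partition is imposed. A regulator, however, usually cannot assign firms to groups. It can only forbid groups that are too large. This leads to our question: *do coalitions of the efficient size form when the firms are left to merge and split?*

A remark in the companion paper [2, Sec. III-B] suggests that they do not. It argues that producers will grow their coalitions to the largest permitted size, and proposes looking for a market mechanism that limits size. We show that a single number decides whether such a mechanism is needed.

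We use the common-shock model of [1], with the regularity conditions of Section II and a sufficiently small cap on shares that does not depend on $N$. Let $\gamma$ be the density of the common shock divided by the absolute slope of the price function, both evaluated at the competitive output. We make three contributions.

*First*, we prove a sharp threshold at $\gamma=3$, for firms that may differ in size and noise distribution. Below it, every structure that is stable against bilateral mergers and splits has the optimal order of welfare loss, and the cap is slack. Above it, the cap binds and the loss does not vanish.

*Second*, for identical firms below the threshold, we determine the stable sizes and the exact limiting efficiency of the best and worst stable structures.

*Third*, for identical firms, we show that multiparty deals create a regime with no stable structure, and we locate its boundaries.

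Cournot mergers have a large literature. Salant, Switzer and Reynolds [3] showed that expansion by rivals often makes a merger unprofitable. Perry and Porter [4] showed that increasing marginal costs can reverse this; see also [5]. With linear demand, quadratic costs and no noise, the factor $\gamma-3$ below can be obtained by expanding closed-form profits of the Perry–Porter type, and we claim no novelty for that special case. We follow Farrell and Shapiro [6] in treating a merger as a change in the insiders' output to which the outsiders respond. Mergers under cost shocks are studied in [7], strategic splitting in [8], and sequential coalition formation in [9]. Our stability notion is of the merge-and-split type used in [10]; see [11] for a three-firm oligopoly. Work on stable wind aggregation, such as [12], [13], concerns the division of the grand coalition's payoff at given prices.

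The closest earlier conclusion is that of Gowrisankaran and Holmes [14]. In a model with one dominant firm and a competitive fringe, they find that inelastic supply and elastic demand favor mergers. Our threshold points in the same direction. Here, however, every coalition is strategic and risk pooling determines the efficient size. To our knowledge, the stable sizes and their efficiency in this setting have not been determined before.

Section II gives the model and the welfare benchmark. Section III treats heterogeneous firms, and Section IV treats identical firms. Section V transfers the results to uncertain demand, Section VI gives Gaussian examples, and Section VII concludes. Proofs are in the appendices.

## II. Technical Preliminaries

There are $N$ firms. The price is $p(y)$ when a total of $y$ is committed, and each unit of shortfall costs $1$. The following two assumptions hold throughout.

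**Assumption 1.** The function $p$ is concave and twice continuously differentiable on $[0,\infty)$, with $p(0)>0$ and $p'(0)<0$.

We write $b(y)=-p'(y)$ and let $y_{\max}$ be the zero of $p$.

**Assumption 2.** Firm $i$ has capacity
$$X_i=w_i(Z+\xi_i),\qquad \textstyle\sum_i w_i=1,\tag{1}$$
where $Z,\xi_1,\dots,\xi_N$ are independent.

1. The law of $Z$ is fixed and has finite mean. Its density $f$ is bounded, Lipschitz and positive on $\mathbb R$. Its distribution function satisfies $F(0)<p(0)$.
2. For a constant $\Lambda$ and all $i$, we have $\Lambda^{-1}\le Nw_i\le\Lambda$, $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\ge\Lambda^{-1}$ and $\mathbb E|\xi_i|^3\le\Lambda$.

Firms are *identical* if $w_i=1/N$ and the $\xi_i$ have a fixed common law, with variance $\sigma^2$. This is the strongly correlated model of [1], with added smoothness and without symmetry of the distributions.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and all implied constants depend only on $p$, $F$ and $\Lambda$.

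### A. Coalitions

A *structure* $\mathcal P$ is a partition of the firms into $K$ coalitions. A coalition $S$ has *share* $s=\sum_{i\in S}w_i$, noise $\xi_S=s^{-1}\sum_{i\in S}w_i\xi_i$, and variance $v_S=\mathbb E\xi_S^2$. Let $\bar s(\mathcal P)$ be the largest share and let $H=\sum s^2$. Unindexed sums run over the coalitions of $\mathcal P$.

Put $\Psi(q)=\mathbb E(q-Z)^+$ and $\Psi_S(q)=\mathbb E\Psi(q-\xi_S)$. If $S$ commits $sq_S\ge0$ and the total commitment is $Y$, its payoff is
$$\pi_S=p(Y)sq_S-\mathbb E\Big(sq_S-\sum_{i\in S}X_i\Big)^+=s\big[p(Y)q_S-\Psi_S(q_S)\big].\tag{2}$$

**Proposition 1** (cf. [1]). *Each structure has a unique Nash equilibrium.*

Appendix A includes the standard proof, because we need its construction. We write $\pi_S(\mathcal P)$ for the equilibrium payoff.

The *competitive output* $y_*\in(0,y_{\max})$ solves $p(y_*)=F(y_*)$. Set
$$b_*=b(y_*),\qquad f_*=f(y_*),\qquad \gamma=\frac{f_*}{b_*},\qquad \kappa=\frac{b_*y_*^2}{2\gamma(1+\gamma)}.\tag{3}$$
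Since $F$ is the limiting marginal cost of the pooled industry, $\gamma$ is the elasticity of demand divided by the elasticity of supply.

### B. The System Operator and Efficiency

Let $U(y)=\int_0^yp$. An operator who controls all firms attains $W^*=\max_{y\ge0}[U(y)-\Psi_{\{1,\dots,N\}}(y)]$. The *loss* of a structure, evaluated at its equilibrium, is
$$L(\mathcal P)=W^*-U(Y)+\sum s\Psi_S(q_S).\tag{4}$$
When $W^*>0$, the efficiency ratio of [1] is $r_W=1-L/W^*$. Our benchmark is $L^*=\min_{\mathcal P}L(\mathcal P)$, where the minimum is over all partitions.

**Lemma 1.** *We have $L^*=\Theta(N^{-2/3})$. If $\bar s(\mathcal P)$ is below a sufficiently small constant, then*
$$c\Big(\frac KN+\sum s^3\Big)-\frac CN\le L(\mathcal P)\le C\Big(\frac KN+\sum s^3\Big).\tag{5}$$
*For identical firms, put*
$$D=\tfrac12f_*\sigma^2,\qquad K_*=(2\gamma\kappa N/D)^{1/3}.\tag{6}$$
*Then $L^*\sim 3DK_*/(2N)$, and structures whose shares are all $\Theta(N^{-1/3})$ satisfy*
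$$L(\mathcal P)=\frac{DK}{N}+\kappa\Big[(1+\gamma)\sum s^3-H^2\Big]+o(N^{-2/3}).\tag{7}$$

Thus, for identical firms, about $K_*$ equal coalitions are asymptotically optimal. The proof is in Appendix B.

### C. Stability

Fix a cap $\theta>0$. A structure is *admissible* if $\bar s(\mathcal P)\le\theta$, and a merger is admissible if the resulting structure is. If $\mathcal P'$ arises from $\mathcal P$ by merging $S$ and $T$, the *gain* of the merger is
$$\Gamma=\pi_{S\cup T}(\mathcal P')-\pi_S(\mathcal P)-\pi_T(\mathcal P).\tag{8}$$
The reverse split has gain $-\Gamma$.

**Definition 1.** An admissible structure is *stable* if no admissible merger of two coalitions, and no split of a coalition in two, has positive gain.

The participants can therefore make side payments. They anticipate the new Cournot equilibrium, but not later deals. Some cap is necessary, since the grand coalition maximizes industry profit and never gains by splitting.

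## III. Heterogeneous Firms

The following theorem is our main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\gamma\ne3$. There is $\theta_0>0$ such that the following holds for each fixed $\theta\in(0,\theta_0]$ and all sufficiently large $N$.*

1. *If $\gamma<3$, a stable structure exists. In every stable structure, every coalition has $\Theta(N^{2/3})$ members and $L=\Theta(N^{-2/3})=\Theta(L^*)$.*
2. *If $\gamma>3$, the stable structures are exactly the admissible ones in which any two coalitions have combined share greater than $\theta$. Such structures exist, and each has $L=\Theta(\theta^2)$.*

*The implied constants do not depend on $\theta$.*

The proof is in Appendix D. In the first case all shares tend to zero, so the stable structures remain stable when the cap is removed. The bounds in [1] recommend size $N^{2/3}$ for welfare and size $N^{1/2}$ for output. Below the threshold, the market selects the welfare exponent.

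The theorem rests on the next lemma, proved in Appendix C. Its error terms must be controlled even when one party is a single firm, since a coalition may split very unevenly.

**Lemma 2.** *Let $S,T\in\mathcal P$ have shares $s\ge t$, and let their merger produce $\mathcal P'$. Put*
$$m=s+t,\qquad R=\frac{st}{m}(v_S+v_T),\qquad \nu=(Nt)^{-1/2},\qquad \delta=\bar s(\mathcal P')+\sqrt{K/N}.$$
*There is a constant $\delta_0>0$ with the following properties. If $\bar s(\mathcal P')\le\delta_0$, then*
$$\Gamma\ge c/N-Cmt.\tag{9}$$
*If $\delta\le\delta_0$, then*
$$\Gamma=J+\big(\kappa(\gamma-3)+O(\delta)\big)stm,\tag{10}$$
*where $c/N\le J\le C/N$ and $J=f_*R/2+O((\delta+\nu)/N)$. In that case, the payoff of any other coalition, of share $z$, changes by*
$$4\gamma\kappa\,zst+O(\delta)(zst+1/N).\tag{11}$$

A merger thus has three effects. Pooling saves an amount $J$ of order $1/N$, whatever the sizes of the parties. Coordinating their commitments earns $(1+\gamma)\kappa\,stm$. Expansion by their rivals costs $4\kappa\,stm$. When $\gamma<3$, the last two effects sum to a cost, which overtakes the saving at shares of order $N^{-1/3}$. When $\gamma>3$, they add to the saving.

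These outcomes are also reached by uncoordinated deals, provided each deal must clear a small minimum gain.

**Corollary 1.** *Let $\gamma\ne3$. Fix a sufficiently small $\alpha>0$, then a sufficiently small $\theta>0$, and let $N$ be sufficiently large. Start from any admissible structure. Repeatedly choose uniformly among the admissible mergers and splits with gain greater than $\alpha/N$. The process stops almost surely. If $\gamma<3$, every final coalition has $\Theta(N^{2/3})$ members and $L=\Theta(L^*)$. If $\gamma>3$, the final structure is stable and $L=\Theta(\theta^2)$.*

The proof is in Appendix E.

## IV. Identical Firms

For identical firms we can determine the constants. Call $u=K_*s$ the *scaled size* of a coalition, so that the regulator would choose $u=1$. For $\gamma<3$, put
$$a=\Big(\frac{\gamma}{3-\gamma}\Big)^{1/3}.$$

### A. Bilateral Deals

**Theorem 2.** *Suppose the firms are identical, $\gamma<3$, and $\theta\in(0,\theta_0]$ is fixed.*

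1. *Fix $\eta>0$ and let $N$ be sufficiently large. In a stable structure, all scaled sizes are at most $2a+\eta$, and all but at most one are at least $a-\eta$. Conversely, every structure with all scaled sizes in $[a+\eta,2a-\eta]$ is stable.*
2. *Let $\lambda$ be the point of $[0,1]$ nearest to $2\gamma-1$. As $N\to\infty$,*
$$\min_{\mathcal P\text{ stable}}\frac{L(\mathcal P)}{L^*}\to\min_{a\le u\le2a}\frac13\Big(\frac2u+u^2\Big),\tag{12}$$
$$\max_{\mathcal P\text{ stable}}\frac{L(\mathcal P)}{L^*}\to\frac{a^2}{3\gamma}\big[6-\gamma+(4\gamma-2)\lambda-\lambda^2\big].\tag{13}$$

The proof is in Appendix F. The limit (12) equals $1$ exactly when $1/3\le\gamma\le3/2$. For smaller $\gamma$ the firms pool too little, and for larger $\gamma$ they pool too much. Both limits grow like $(3-\gamma)^{-2/3}$ as $\gamma\uparrow3$.

### B. Multiparty Deals

Call an admissible structure *$r$-stable* if no admissible merger of at most $r$ coalitions, and no split into at most $r$ parts, raises the participants' joint payoff. Define
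$$\gamma_r=\frac{4r^2+4r-3}{4r^2-4r-1}.\tag{14}$$
The sequence $\gamma_2=3$, $\gamma_3=45/23$, $\gamma_4=77/47,\dots$ decreases to $1$.

**Theorem 3.** *Suppose the firms are identical and fix $r\ge3$. For each sufficiently small fixed $\theta>0$ and all sufficiently large $N$:*

1. *If $\gamma<\gamma_r$, an $r$-stable structure exists, and every such structure has $L=\Theta(L^*)$.*
2. *If $\gamma_r<\gamma<3$, no structure is $r$-stable.*
3. *If $\gamma>3$, the $r$-stable structures are exactly those in part 2 of Theorem 1.*

In the middle regime, resistance to splitting forces many small coalitions. Some $r$ of them must then be nearly equal, and these gain by merging. The proof is in Appendix G.

## V. Cournot Oligopsony

Suppose instead that $X_i$ is an uncertain demand. A coalition that buys $x$ receives $\mathbb E\min(x,\sum_{i\in S}X_i)-x\hat p(Y)$. As observed in [1], the identity $\min(x,X)=x-(x-X)^+$ turns this payoff into (2) with $p=1-\hat p$, and it also preserves welfare. All our results therefore hold for coalitions of buyers whenever $1-\hat p$ and the $X_i$ satisfy Assumptions 1 and 2. The relevant ratio is $\gamma=f(y_*)/\hat p'(y_*)$.

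## VI. Examples with Gaussian Forecast Errors

**Example 1.** The correlated simulation in [1] has $p(y)=1-y$ and mean capacity $1.1$. The common and individual errors are Gaussian, each with standard deviation $0.71$. Here $y_*\approx0.709$, $\gamma\approx0.483$ and $K_*\approx1.41N^{1/3}$. Under a small cap, the limiting range of stable scaled sizes is about $[0.58,1.15]$. The best stable structure is asymptotically optimal. In the limit, the worst loses about $27\%$ more than the best partition.

**Example 2.** Let $p(y)=1-y$ and $Z\sim\mathcal N(1/2,\tau^2)$. Then $y_*=1/2$ and $\gamma=1/(\tau\sqrt{2\pi})$, so the threshold is $\tau=1/(3\sqrt{2\pi})\approx0.133$. For larger $\tau$, stable structures under a sufficiently small cap have vanishing loss. For smaller $\tau$, they do not. A better forecast of the common shock can therefore make it necessary to regulate coalition size more tightly.

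## VII. Conclusion

In a large market with a smooth common shock and a small fixed cap, bilateral mergers and splits produce coalitions of the efficient order when $\gamma<3$. When $\gamma>3$, the cap determines their size.

Our theorems leave out the boundary values of $\gamma$, large caps, and markets without a common shock. Two changes of behavior also deserve study. *First*, firms might anticipate later deals. *Second*, a subgroup might leave a coalition without compensating those who remain. Either change could move the threshold.

## Appendix A: Proof of Proposition 1 and Basic Estimates

Write $F_S=\Psi_S'$ and $f_S=\Psi_S''$. Assumption 2 and Taylor's theorem give
$$v_S=\Theta\Big(\frac1{Ns}\Big),\qquad |F_S-F|\le Cv_S,\qquad |f_S-f|\le Cv_S^{1/2}.\tag{15}$$
In particular, $v_S\le C$. By Chebyshev's inequality, $c\le f_S\le C$ on any fixed bounded interval, and $F_S(q)\to1$ as $q\to\infty$. Both statements are uniform in $S$.

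The Marcinkiewicz–Zygmund inequality [15], combined with Minkowski's inequality, states that $\|\sum_i c_i\xi_i\|_3^2\le C\sum_i c_i^2\|\xi_i\|_3^2$ for independent centered variables. Hence $\|G\|_3\le C\|G\|_2$ for every affine function $G$ of the $\xi_i$. If $\zeta$ is a random variable with $\|\zeta-y_*\|_3\le C$, it follows that
$$\mathbb E[f(\zeta)G^2]=\tilde f\,\mathbb EG^2,\qquad c\le\tilde f\le C,\qquad |\tilde f-f_*|\le C\|\zeta-y_*\|_3.\tag{16}$$
The last bound is Hölder's inequality. For the lower bound, Markov's and Hölder's inequalities show that the event $|\zeta-y_*|>n$ carries at most a fraction $C/n$ of $\mathbb EG^2$. Take $n$ to be a large constant and use the positivity of $f$.

*Proof of Proposition 1.* We use the construction of [16]. For $y\in[0,y_{\max}]$, let $q_S(y)$ be the unique $q\ge0$ with
$$b(y)sq+F_S(q)\ge p(y),\qquad\text{with equality if }q>0.\tag{17}$$
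This function is Lipschitz and nonincreasing, and it vanishes at $y_{\max}$. Where it is positive,
$$-q_S'(y)=\frac{b(y)+b'(y)sq_S(y)}{f_S(q_S(y))+b(y)s}.\tag{18}$$
Each payoff is concave in the coalition's own commitment, and no coalition produces at a negative price. Equilibria therefore correspond to zeros of $y-\sum sq_S(y)$. This function is continuous and strictly increasing. It is nonpositive at $0$ and positive at $y_{\max}$. ∎

**Lemma 3.** *There is $\delta_1>0$ such that the following holds if $\bar s(\mathcal P)\le\delta_1$. For every nonempty set $A$ of firms and every $y\in[Y,y_{\max}]$, we have $q_A(y)\le C$. Define $\hat q$ by $F(\hat q)=\max\{p(Y),F(0)\}$. Then, for all $S\in\mathcal P$,*
$$|q_S-\hat q|\le C(s+v_S),\qquad |Y-y_*|+|\hat q-y_*|\le C(H+K/N).\tag{19}$$

*Proof.* Some coalition $S$ has $q_S\le Y\le y_{\max}$. By (17), $p(Y)\le C\delta_1+F_S(y_{\max})\le1-c$ if $\delta_1$ is small. This bounds $\hat q$. It also bounds $q_A(y)$, since either $q_A(y)=0$ or $F_A(q_A(y))\le1-c$.

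For every $S\in\mathcal P$, (15) and (17) now give $|F(q_S)-F(\hat q)|\le C(s+v_S)$, whether or not $q_S=0$. This proves the first inequality in (19). Averaging it gives $|Y-\hat q|\le C(H+K/N)$. The second inequality follows because $y_*$ lies between $Y$ and $\hat q$. ∎

## Appendix B: Proof of Lemma 1

Let $B(q)=\Psi(q)-\Psi(y_*)-F(y_*)(q-y_*)$. This function is convex, nonnegative, and zero only at $y_*$. Since $0\le\Psi_{\{1,\dots,N\}}-\Psi\le C/N$, we have $W^*=U(y_*)-\Psi(y_*)+O(1/N)$. Therefore
$$L(\mathcal P)=\int_{y_*}^Y\big(p(y_*)-p(y)\big)\,dy+\sum s\,\mathbb EB(q_S-\xi_S)+O(1/N).\tag{20}$$

*Orders of magnitude.* Suppose $\bar s\le\delta_1$. By Taylor's theorem, (15) and (16), the first two terms of (20) are together comparable to
$$(Y-y_*)^2+\sum s(q_S-y_*)^2+K/N.$$
The upper bound in (5) follows from (19) and $H^2\le\sum s^3$. For the lower bound, note that
$$s\le C\big(|Y-y_*|+|q_S-y_*|+v_S\big).$$
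This is trivial if $q_S<y_*/2$, and otherwise follows from equality in (17). Square it, multiply by $s$ and sum.

Structures with $\bar s>\delta_1$ have $L\ge c$ for large $N$. Otherwise $L\to0$ along a sequence of such structures. By (20) and Jensen's inequality, $Y\to y_*$ and the largest coalition has $q_S\to y_*$. Then (17) gives $b(Y)sq_S\to0$, a contradiction.

Since $\sum s^3\ge K^{-2}$, we obtain $L^*\ge cN^{-2/3}$. Any structure with all shares $\Theta(N^{-1/3})$ attains this order.

*Constants for identical firms.* Take any sequence of structures with $K/N+\sum s^3=O(N^{-2/3})$. The minimizers form such a sequence. Then $H=O(N^{-1/3})$ and $\delta:=\bar s+\sqrt{K/N}\to0$. By (19), $F(\hat q)=p(Y)$ for large $N$. We have
$$q_S-\hat q=-y_*s/\gamma+O(\delta s+v_S).$$
This follows from equality in (17) when $v_S$ is below a small constant, and from boundedness otherwise.

Averaging gives $Y-\hat q=-y_*H/\gamma+o(N^{-1/3})$. Linearizing $F(\hat q)=p(Y)$ gives $\hat q-y_*=-(Y-y_*)/\gamma+o(N^{-1/3})$. Hence
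$$Y-y_*=-\frac{y_*H}{1+\gamma}+o(N^{-1/3}),$$
$$q_S-y_*=\frac{y_*}{\gamma}\Big(\frac H{1+\gamma}-s\Big)+O(\delta s+v_S)+o(N^{-1/3}).$$

Discard from (20) the nonnegative terms with $s<N^{-1/2}$. Their total share is $O(N^{-1/6})$. Each of the $K'$ remaining coalitions has $v_S=\sigma^2/(Ns)=O(N^{-1/2})$. By (16), it contributes $(f_*/2+o(1))\,s\,[(q_S-y_*)^2+v_S]$. Thus
$$L\ge\frac{DK'}N+\frac{\gamma\kappa H^2}{1+\gamma}+(1+\gamma)\kappa\sum s\Big(\frac H{1+\gamma}-s\Big)^2+o(N^{-2/3}),$$
with equality if nothing was discarded. The sum may include the discarded coalitions, since they add only $o(N^{-2/3})$ to it.

The two middle terms add up to $\kappa[(1+\gamma)\sum s^3-H^2]$, which proves (7). This quantity is at least $\gamma\kappa\sum s^3\ge(1-o(1))\gamma\kappa/K'^2$. The minimum of $Dk/N+\gamma\kappa/k^2$ over $k>0$ is $3DK_*/(2N)$, attained at $k=K_*$. By (7), $\lceil K_*\rceil$ nearly equal coalitions attain it asymptotically. ∎

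## Appendix C: Proof of Lemma 2

Take $\delta_0\le\delta_1$, so that Lemma 3 applies before and after the merger. Let $M=S\cup T$. Write $Y_0,Y_1$ for total output before and after, and put
$$x_0=sq_S+tq_T,\qquad x_1=mq_M,\qquad d=x_0-x_1.$$
By (15), $R=\Theta(1/N)$ and $v_S,v_T,v_M\le C\nu^2$.

*Step 1: Decomposition.* For $y$ between $Y_0$ and $Y_1$, the outsiders leave the quantity $x(y)=y-\sum_Az_Aq_A(y)$ to the insiders, where $z_A$ is the share of outsider $A$. By (18) and Lemma 3, $1\le x'(y)\le C$ almost everywhere. Let $y(x)$ be the inverse function, and define
$$\phi(x)=p(y(x))-b(y(x))x-F_M(x/m).$$
Differentiating $xp(y(x))-m\Psi_M(x/m)$ shows that
$$\Gamma=J_0+\int_{x_0}^{x_1}\phi(x)\,dx+\int_{x_0}^{x_1}b(y(x))\,x\,(1-y'(x))\,dx,\tag{21}$$
where $J_0=s\Psi_S(q_S)+t\Psi_T(q_T)-m\Psi_M(x_0/m)$.

The function $\phi$ is bounded and decreasing, with
$$\phi'(x)=-f_M(x/m)/m+O(1).\tag{22}$$
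By (17), $\phi(x_1)\le0$, with equality unless $x_1=0$. The first integral in (21) is therefore nonnegative.

*Step 2: The saving at fixed joint output.* Put $G_S=q_S-\xi_S$, $G_T=q_T-\xi_T$, and
$$Q=\frac{st}m\,\mathbb E(G_S-G_T)^2=R+\frac{st}m(q_S-q_T)^2.$$
The weighted mean $(sG_S+tG_T)/m$ equals $x_0/m-\xi_M$. The remainder formula for linear interpolation gives
$$J_0=\frac{st}{2m}\,\mathbb E\big[f(\zeta)(G_S-G_T)^2\big],\tag{23}$$
with $\zeta$ between $G_S$ and $G_T$. By (16), $c/N\le J_0\le CQ\le Ct$. Since $F$ has a Lipschitz derivative, interpolating $F$ in the same way gives
$$|sF_S(q_S)+tF_T(q_T)-mF_M(x_0/m)|\le CQ.\tag{24}$$

*Step 3: Proof of (9).* We have $\xi_M-\xi_S=(t/m)(\xi_T-\xi_S)$. Hence, at $y=Y_0$, the left sides of (17) for $M$ and $S$ differ by $O(t/m)$ for bounded $q$. Their slopes in $q$ are at least $c$, so $|q_M(Y_0)-q_S|\le Ct/m$. It follows that $|mq_M(Y_0)-x_0|\le Ct$.

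The increasing function $x(y)$ meets the nonincreasing function $mq_M(y)$ at height $x_1$. Thus $x_1$ lies between $x_0$ and $mq_M(Y_0)$, and $|d|\le Ct$. The last integrand in (21) is $O(m)$, so
$$c/N-Cmt\le\Gamma\le Ct.\tag{25}$$

*Step 4: The outsiders' response.* From now on assume $\delta\le\delta_0$. By (19) and monotonicity, $y=y_*+O(\delta)$ and $q_A(y)=y_*+O(\delta+v_A)$ for $y$ between $Y_0$ and $Y_1$. Hence
$$-q_A'(y)=1/\gamma+O(\delta+v_A^{1/2}).$$
This follows from (18) when $v_A$ is below a small constant, and from boundedness otherwise. The outsiders have total share $1-m$, and $\sum_Az_Av_A^{1/2}\le C\sqrt{K/N}$ by the Cauchy–Schwarz inequality. Therefore
$$y'(x)=\frac{\gamma}{1+\gamma}+O(\delta).\tag{26}$$

*Step 5: Proof of (10).* Put $\varepsilon=\delta+\nu$ and $e=\varepsilon(stm+1/N)$. First suppose $\varepsilon\le\varepsilon_0$, a small constant. By (19), $q_S,q_T,q_M$ all equal $y_*+O(\varepsilon)$, so their conditions (17) are equalities. Subtracting those for $S$ and $T$ gives
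$$q_T-q_S=y_*(s-t)/\gamma+O(\varepsilon m+\nu^2).$$
Since $st\nu^2=s/N$ and $t\nu^4=\nu^2/N$, we get $Q=R+(y_*/\gamma)^2st(s-t)^2/m+O(e)$. Now use (16), (23) and the identity $f_*y_*^2/(2\gamma^2)=(1+\gamma)\kappa$ to obtain
$$J_0=\frac{f_*R}2+(1+\gamma)\kappa\,\frac{st(s-t)^2}m+O(e).\tag{27}$$

Next, add the conditions for $S$ and $T$ with weights $s$ and $t$. By (24),
$$m\phi(x_0)=-b(Y_0)\,st\,(q_S+q_T)+O(stm+1/N).$$
By (22) and $\phi(x_1)=0$, the left side equals $-(f_*+O(\varepsilon))d$. Thus
$$d=2y_*st/\gamma+O(\varepsilon st+1/N).\tag{28}$$
The first integral in (21) is consequently
$$(f_*+O(\varepsilon))\frac{d^2}{2m}=(1+\gamma)\kappa\,\frac{4s^2t^2}m+O(e),$$
where we used $st/(mN)\le\delta/N$ and $1/(mN^2)\le\nu^2/N$. By (26), the second integral is
$$-\Big(\frac{b_*y_*}{1+\gamma}+O(\varepsilon)\Big)md=-4\kappa\,stm+O(e).$$
Add these to (27). Since $(s-t)^2+4st=m^2$,
$$\Gamma=f_*R/2+\kappa(\gamma-3)stm+O(e).$$
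The inequality $\nu\le\delta+\nu^2/\delta$ gives $\nu\,stm\le\delta\,stm+\delta/N$. Hence $e\le2\delta\,stm+2\varepsilon/N$. Absorb the second part of the error into $J$. For small $\varepsilon_0$, this proves (10) and the bounds on $J$.

Now suppose $\varepsilon>\varepsilon_0$. Taking $\delta_0\le\varepsilon_0/2$, we have $\nu>\varepsilon_0/2$ and so $t\le C/N$. Define $J=\Gamma-\kappa(\gamma-3)stm$. For small $\delta_0$, (25) gives $c/N\le J\le C/N$. The estimate for $J-f_*R/2$ is then automatic, since $\nu$ is bounded below. Equation (28) also holds in this case, because $d$ and $st$ are $O(1/N)$.

*Step 6: Proof of (11).* At total output $y$, an outsider $A$ of share $z$ earns $z[p(y)q_A(y)-\Psi_A(q_A(y))]$. By (17), the derivative of this expression is
$$-zb(y)q_A(y)\big(1-zq_A'(y)\big)=-z\big(b_*y_*+O(\delta+v_A)\big).$$
By (26) and (28), its payoff changes by $4\gamma\kappa\,zst+O((\varepsilon+v_A)zst+z/N)$. Finally, $v_Azst\le C\delta/N$, and $\nu zst\le\delta(zst+1/N)$ as in Step 5. ∎

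## Appendix D: Proof of Theorem 1

Choose $\theta_0\le\delta_0/2$ so that the term $O(\delta)$ in (10) has absolute value at most $\kappa|\gamma-3|/2$ whenever $\delta\le2\theta_0$.

By (9), for a small constant $c_1$, two coalitions with shares at most $c_1N^{-1/2}$ gain at least $c/N$ by merging. Their merger is admissible for large $N$. A stable structure therefore has $K=O(\sqrt N)$. For any admissible structure with $K=O(\sqrt N)$, equation (10) applies, with $\delta\le2\theta$, to every admissible merger and to the reversal of every split.

*The case $\gamma>3$.* All these mergers have positive gain, and all these splits have negative gain. So a stable structure permits no admissible merger. Conversely, an admissible structure that permits none has at most one share that is at most $\theta/2$. It thus has $K\le2/\theta+1$ and is stable.

Such a structure is obtained by starting from singletons and merging as long as the cap allows. Every such structure has $\sum s^3=\Theta(\theta^2)$, so (5) gives its loss.

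*Sizes when $\gamma<3$.* By (10), there are constants $c_2,C_2$ such that $\Gamma\ge c/N$ if $stm\le c_2/N$, and $\Gamma\le-c/N$ if $stm\ge C_2/N$.

Since $w_i\le\Lambda/N$, a coalition of share $m\ge3\Lambda/N$ can be divided into two parts, each of share at least $m/3$. Stability therefore forces all shares to be at most $CN^{-1/3}$. Every merger is then admissible, so every pair satisfies $stm>c_2/N$. This forces all shares to be at least $cN^{-1/3}$. Lemma 1 gives the loss.

*Existence when $\gamma<3$.* Put $\beta=\kappa(3-\gamma)$ and $V=\sum_iw_i^2\mathbb E\xi_i^2=\Theta(1/N)$. Let
$$K=\big\lceil(3\beta/(f_*V))^{1/3}\big\rceil.$$
Assign the firms independently and uniformly to $K$ coalitions. For each coalition, $s$ and $s^2v_S/V$ are sums of independent terms, with mean $1/K$ and variance $O(1/(NK))$. By Chebyshev's inequality, the probability that any of these $2K$ sums has relative error above $N^{-1/12}$ is $O(K^2N^{-5/6})=o(1)$. Hence there is an admissible structure in which, uniformly, $s\sim1/K$ and $v_S\sim KV$. All deals from this structure have $\delta\to0$.

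A merger has $R\sim V$ and $\nu\to0$. By (10),
$$\Gamma=f_*V/2-2\beta/K^3+o(1/N)=-\beta/(2K^3)+o(1/N)<0.$$

Now split a coalition $M$ into $S$ and $T$, and let $\Gamma$ be the gain from reuniting them. If $t<N^{-1/2}$, then $stm=o(1/N)$, so $\Gamma>0$. Otherwise $\nu\to0$. Since $v_S+v_T\ge v_M$,
$$\frac{f_*R}2\ge\frac{f_*v_M}{2m^2}\,stm=\Big(\frac32+o(1)\Big)\beta\,stm.$$
Hence $\Gamma\ge f_*R/6-o(1/N)>0$. No split is profitable, and the structure is stable. ∎

## Appendix E: Proof of Corollary 1

Each deal used in Appendix D to rule out a structure gains at least $c/N$. For small $\alpha$, the same conclusions therefore apply to any structure at which the process stops. The process is a finite Markov chain, so it suffices to show that a stopping structure can be reached from every admissible structure.

Fix a large constant $n_0$, depending on $\alpha$, and call a coalition *small* if its share is below $n_0/N$. Choose $\theta$ so that $\theta n_0$ is sufficiently small. By (9), every admissible merger involving a small coalition then gains more than $\alpha/N$. In particular, no split made by the process creates a small part.

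First merge small coalitions in pairs until at most one remains. Then continue with arbitrary deals of gain greater than $\alpha/N$. At most one of these involves a small coalition. All the others have $\delta+\nu\le\varepsilon:=\theta+3n_0^{-1/2}$ for large $N$. With $\beta=\kappa(3-\gamma)\ne0$, define
$$\Phi(\mathcal P)=\sum\big(\beta s^3/3+f_*sv_S/2\big).$$
A merger changes $\Phi$ by $\Delta\Phi=\beta\,stm-f_*R/2$. By (10), each of the other deals has gain
$$-\Delta\Phi+O(\varepsilon)\big(|\Delta\Phi|+1/N\big).$$
If $\varepsilon$ is small enough in terms of $\alpha$, a gain above $\alpha/N$ forces $\Delta\Phi<0$. There are finitely many structures, so the sequence ends. ∎

## Appendix F: Proof of Theorem 2

By Theorem 1, all scaled sizes in a stable structure lie in $[c,C]$. For deals from any structure with this property, $\delta\to0$ and $R=\sigma^2/N$. Suppose the two parties have scaled sizes $u,u'$ and shares at least $N^{-1/2}$. Then (6) and (10) give, uniformly,
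$$\Gamma=\frac DN\Big[1-\frac{uu'(u+u')}{2a^3}+o(1)\Big].\tag{29}$$
If one share is below $N^{-1/2}$, then $\Gamma>0$, as in Appendix D.

Halving a coalition shows that stability requires $u\le2a+o(1)$. Merging the two smallest coalitions shows that the second smallest has $u\ge a-o(1)$.

Conversely, suppose all scaled sizes lie in $[a+\eta,2a-\eta]$. Every merger has $uu'(u+u')\ge2(a+\eta)^3$. Every split has $uu'(u+u')\le(2a-\eta)^3/4<2a^3$. Neither is profitable, which proves part 1.

For part 2, let $\langle\cdot\rangle$ denote the share-weighted average over coalitions. Since $K=K_*\langle1/u\rangle$, Lemma 1 gives
$$\frac{L}{L^*}=\frac13\Big[2\langle1/u\rangle+\langle u^2\rangle+\frac{\langle u^2\rangle-\langle u\rangle^2}{\gamma}\Big]+o(1).\tag{30}$$
The possible exceptional coalition has vanishing share, so every limiting distribution of $u$ is supported on $[a,2a]$.

Among such distributions, (30) is minimized by a point mass, with value (12). For a fixed mean, convexity shows that (30) is maximized by a distribution on $\{a,2a\}$. Put mass $\lambda$ at $2a$. Using $1/a=a^2(3-\gamma)/\gamma$, the value is the right side of (13). This is largest at the stated $\lambda$.

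It remains to approach these values with stable structures. For (12), use nearly equal coalitions with scaled size inside $(a,2a)$ and close to the minimizer. For (13), divide a fraction $\lambda+o(1)$ of the firms into coalitions of scaled size $2a-2\eta+o(1)$, and the rest into coalitions of scaled size $a+2\eta+o(1)$. Use only one class if $\lambda\in\{0,1\}$. These structures are stable by part 1. Let $\eta\downarrow0$. ∎

## Appendix G: Proof of Theorem 3

Constants may now depend on $r$. An $r$-stable structure is stable, so we need only consider structures with $K=O(\sqrt N)$.

Consider an admissible merger of $j\le r$ coalitions with shares $s_1\ge\dots\ge s_j$. Put $m_k=s_1+\dots+s_k$, $m=m_j$ and $\rho=\sum_{i<k}s_is_k$. Merge the coalitions one at a time. At step $k$, apply (10) to the two parties and (11) to the participants still waiting. Apart from the term $J_k$ of (10) and the errors, their joint payoff changes by
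$$\kappa\,m_{k-1}s_k\big[(\gamma-3)m_k+4\gamma(m-m_k)\big].$$
This is at least $\kappa(\gamma-3)m\,m_{k-1}s_k$. Summing over $k$ gives the total gain
$$\Gamma=\sum_{k=2}^jJ_k+\kappa\Big[4\gamma m\rho-(1+\gamma)\Big(m^3-\sum_ks_k^3\Big)\Big]+O(\delta)\Big(m\rho+\frac1N\Big),\tag{31}$$
where $\delta$ is the largest value over the steps. The bracket is at least $(\gamma-3)m\rho$.

*Part 3.* If $\gamma>3$ and $\theta$ is small, (31) is positive. Splits are therefore unprofitable. A structure that permits no admissible bilateral merger permits no larger one either. The claim follows from Theorem 1.

*Nearly equal parties.* Let $\gamma<3$, and suppose all scaled sizes lie in $[c,C]$. If the $j$ parties have scaled sizes $u+o(1)$, then (31) becomes
$$\Gamma=\frac{(j-1)D}N\Big[1-\frac{u^3\chi_j}{2\gamma}+o(1)\Big],\qquad \chi_j=j\big[j+1-\gamma(j-1)\big].\tag{32}$$
At $u=2a$, the limiting bracket is $1-4\chi_j/(3-\gamma)$. It is negative for $\gamma<\gamma_j$ and positive for $\gamma>\gamma_j$.

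*Part 2.* By Theorems 1 and 2, a stable structure has $K\to\infty$ and scaled sizes at most $2a+o(1)$. By the pigeonhole principle, some $r$ of these sizes differ by $o(1)$. The merger of those coalitions is admissible. The bracket in (32) is at least
$$\min\{1,\;1-4\chi_r/(3-\gamma)\}-o(1)>0,$$
so the structure is not $r$-stable.

*Part 1.* Here $\gamma<\gamma_j$ for all $2\le j\le r$. Choose $u<2a$ so close to $2a$ that all the limiting brackets in (32) are negative. Divide the firms into nearly equal coalitions of scaled size $u+o(1)$. No merger of at most $r$ of them is profitable.

Split one coalition into $j$ parts, where $2\le j\le r$. Let $j'\ge1$ be the number of parts with share at least $N^{-1/2}$. Then
$$\rho\le\frac{j'-1}{2j'}m^2+o(N^{-2/3}).$$
By Lemma 2, $J_k\sim D/N$ for $2\le k\le j'$, and $J_k\ge c/N$ for $k>j'$. By (31), reuniting the parts gains at least
$$\frac{(j'-1)D}N\Big[1-\frac{u^3}{4j'a^3}\Big]+\frac{c(j-j')}N-o(1/N).$$
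If $j'\ge2$, the bracket is positive because $u<2a$. If $j'=1$, then $j-j'\ge1$. In both cases the split is unprofitable for large $N$. The structure is therefore $r$-stable, and Theorem 1 bounds the loss of every $r$-stable structure. ∎

## References

[1] B. Zhang, R. Johari and R. Rajagopal, "Competition and efficiency of coalitions in Cournot games with uncertainty," arXiv:1503.02479.

[2] B. Zhang, R. Johari and R. Rajagopal, "Competition and coalition formation of renewable power producers," *IEEE Trans. Power Systems*, vol. 30, 2015; arXiv:1502.00679.

[3] S. Salant, S. Switzer and R. Reynolds, "Losses from horizontal merger: The effects of an exogenous change in industry structure on Cournot–Nash equilibrium," *Quarterly Journal of Economics*, vol. 98, 1983.

[4] M. Perry and R. Porter, "Oligopoly and the incentive for horizontal merger," *American Economic Review*, vol. 75, 1985.

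[5] J. Heywood and M. McGinty, "Convex costs and the merger paradox revisited," *Economic Inquiry*, vol. 45, 2007.

[6] J. Farrell and C. Shapiro, "Horizontal mergers: An equilibrium analysis," *American Economic Review*, vol. 80, 1990.

[7] W. Zhou, "Large is beautiful: Horizontal mergers for better exploitation of production shocks," *Journal of Industrial Economics*, vol. 56, 2008.

[8] L. Corchón and M. González-Maestre, "On the competitive effects of divisionalization," *Mathematical Social Sciences*, vol. 39, 2000.

[9] F. Bloch, "Sequential formation of coalitions in games with externalities and fixed payoff division," *Games and Economic Behavior*, vol. 14, 1996.

[10] K. Apt and A. Witzel, "A generic approach to coalition formation," *International Game Theory Review*, vol. 11, 2009.

[11] J. Zhao, "The most reasonable solution for an asymmetric three-firm oligopoly," working paper, University of Saskatchewan, 2013.

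[12] E. Baeyens, E. Bitar, P. Khargonekar and K. Poolla, "Coalitional aggregation of wind power," *IEEE Trans. Power Systems*, vol. 28, 2013.

[13] H. Khazaei and Y. Zhao, "Indirect mechanism design for efficient and stable renewable energy aggregation," arXiv:1810.02930.

[14] G. Gowrisankaran and T. Holmes, "Mergers and the evolution of industry concentration: Results from the dominant-firm model," *RAND Journal of Economics*, vol. 35, 2004.

[15] Y. S. Chow and H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed. Springer, 1997.

[16] F. Szidarovszky and S. Yakowitz, "A new proof of the existence and uniqueness of the Cournot equilibrium," *International Economic Review*, vol. 18, 1977.
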